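\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Finite customer-pool queues via a single recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a single-server queue with i.i.d.\ service times, $k$ initial
customers, and $m$ further customers with independent exponential interarrival
times. A short argument gives one vector recursion for the generating function
of the queue length at an independent exponential time. It implies the
recursions of Boxma, Kella and Mandjes. We also prove that, for $k,m\geqslant1$
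and given the killed arrival probabilities for one service, the generating
function can be evaluated at any $z\in(0,1]$ in $O(km^2)$ arithmetic operations.
This is the bound they state, although direct evaluation of their recursions
takes order $(k+m)m^2$.
\end{abstract}

\maketitle

\section{Introduction}

A single server starts work at time $0$ with $k$ customers waiting. Another $m$
customers arrive later, at a rate that depends on how many are still to come.
Service times are i.i.d.\ with a general distribution. Let $\mu_{km}(z)$ be the
generating function of the number of customers present at an independent
exponential time. The main theorem of Boxma, Kella and Mandjes
\cite[Theorem 1]{BKM} states that $\mu_{km}(z)$ can be found recursively, in
$O(km^2)$ operations once two arrays of probabilities, $u_{ni}$ and $v_{ni}$,
are known. Their proof conditions on the first service. It distinguishes whether
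the exponential time falls inside that service, and it has separate formulas for
an empty system and for an exhausted pool.

Our aim is a simpler proof. We ask for the probability that a given customer has
left by the exponential time, jointly with the number of customers still to
arrive. To pass from one customer to the next, one truncates this vector of
probabilities and multiplies it by a fixed matrix. This follows from a shift of
the variable in one integral. Idle periods need no treatment of their own, and
the $v_{ni}$ are not needed.

The operation count requires a repair. The algorithm listed in \cite{BKM} calls
for values that it has not computed. Once its loops are extended, it takes order
$(k+m)m^2$ operations (Remark~\ref{rem:gap}), as does our recursion. This is
$O(km^2)$ only if $m=O(k)$. We therefore add an argument, which has no
counterpart in \cite{BKM}, that attains $O(km^2)$ for all $k,m\geqslant1$ and all
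positive arrival rates.

We draw on two lines of research. (i)~In queueing theory, the recursion for
departure epochs is a form of Lindley's \cite{Lin}. Arrivals and departures were
counted jointly in \cite{PR} for the M/M/1 queue, and in \cite{HIT} for a finite
pool with i.i.d.\ arrival times; for the workload with a finite pool, see
\cite{MR}. (ii)~Alternating truncation and propagation is a standard way to
compute boundary-crossing probabilities of order statistics; see the account by
Moscovich \cite{Mos}. From that paper, which deals with Poisson convolutions, we
also take the idea of advancing many steps at once and correcting near the
boundary. We combine it with the baby-step giant-step technique used for
composing and reverting power series \cite{BK,Joh}.

The paper is organized as follows. Section~\ref{sec:model} fixes the notation.
Section~\ref{sec:rec} contains the short proof, and recovers the recursions of
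\cite{BKM}. Section~\ref{sec:cost} establishes the $O(km^2)$ bound; the only
outside result it needs is fast polynomial arithmetic. Section~\ref{sec:spec}
shows that even this can be avoided if the arrival rates are distinct.

\section{Model, notation, and goal}\label{sec:model}

Let $N(t)$ be the number of customers still to arrive at time $t$. It is a pure
death process on $\{0,\ldots,m\}$ that leaves state $n\geqslant1$ at rate
$\lambda_n>0$; we put $\lambda_0=0$. Its generator $Q$ is lower bidiagonal, with
$Q(n,n)=-\lambda_n$ and $Q(n,n-1)=\lambda_n$. Customers are served in order of
arrival. Their service times are independent copies of a positive finite random
variable $B$, independent of $N$. Let $Z(t)$ be the number of customers present
at time $t$, and let the killing time $T$ be exponential with rate $\gamma>0$,
independent of everything else.

Under $\Prob_{\ell,n}$ we have $Z(0)=\ell$ and $N(0)=n$, and no service has been
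given before time $0$. Our goal is to compute
\[
\mu_{\ell n}(z)=\E_{\ell,n}\,z^{Z(T)},\qquad
0\leqslant\ell\leqslant k,\quad 0\leqslant n\leqslant m,
\]
for a given $z\in(0,1]$. Costs are numbers of exact arithmetic operations on
real numbers.

Vectors and matrices are indexed by $0,\ldots,m$, and $e_0,\ldots,e_m$ are the
unit column vectors. We work with the matrices
\[
U=\E\big[\e^{-\gamma B}\e^{BQ}\big],\qquad
\Gamma=\E\big[\e^{TQ}\big]=\gamma(\gamma I-Q)^{-1}.
\]
They are lower triangular, and commute with each other and with $Q$. The entry
\[
U(n,n-i)=\Prob\big(T>B,\ N(B)=n-i\mid N(0)=n\big)
\]
is the probability $u_{ni}$ of \cite{BKM}. As in that paper, the $u_{ni}$, the
$\lambda_n$ and $\gamma$ are given. Multiplying a vector by $\Gamma$ costs $O(m)$,
because $(\gamma I-Q)\Gamma x=\gamma x$ says that
\begin{equation}\label{eq:Gamma}
(\Gamma x)(0)=x(0),\qquad
(\Gamma x)(n)=\frac{\gamma\,x(n)+\lambda_n\,(\Gamma x)(n-1)}{\gamma+\lambda_n}
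\quad(n\geqslant1).
\end{equation}

For an integer $s\geqslant0$, let $K_s$ be the matrix $U$ with its rows
$n\geqslant s$ replaced by zeros, so that $K_0=0$. Let $\zeta_s$ be the column
vector with entries $\zeta_s(n)=z^{s-n}$. Our recursion is
\begin{equation}\label{eq:x}
x_{-1}=0,\qquad x_s=\zeta_s+K_s(x_{s-1}-\zeta_s)\quad(s\geqslant0).
\end{equation}

\section{Queue length at killing}\label{sec:rec}

Fix the initial state $(\ell,n)$, and let $s=\ell+n$ be the total number of
customers. Let $B_j$ and $D_j$ be the service time and departure epoch of
customer $j$, with $D_0=0$. Define row vectors by
\[
r_j(i)=\Prob_{\ell,n}\big(D_j\leqslant T,\ N(T)=i\big)
\quad(0\leqslant j\leqslant s),\qquad r_{s+1}=0.
\]
In particular $r_0=e_n^\top\Gamma$.

Let $j<s$, and let $C$ be the epoch at which customer $j+1$ enters service. This
has happened by time $t$ exactly when the first $j$ customers have left and
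customer $j+1$ has arrived:
\[
\{C\leqslant t\}=\{D_j\leqslant t,\ N(t)<s-j\}.
\]
This event is determined by $B_1,\ldots,B_j$ and the path of $N$ on $[0,t]$. As
$D_{j+1}=C+B_{j+1}$, shifting the integration variable by $B_{j+1}$ and then
using the Markov property of $N$ at the fixed time $t$ gives
\begin{align*}
r_{j+1}(i)
&=\E\int_{C+B_{j+1}}^\infty\gamma\e^{-\gamma t}\,1_{\{N(t)=i\}}\,\dd t
 =\E\int_{C}^\infty\gamma\e^{-\gamma t}\,
   \e^{-\gamma B_{j+1}}1_{\{N(t+B_{j+1})=i\}}\,\dd t\\
&=\int_0^\infty\gamma\e^{-\gamma t}\,
   \E\big[1_{\{C\leqslant t\}}\,U(N(t),i)\big]\,\dd t
 =\sum_{h<s-j}r_j(h)\,U(h,i).
\end{align*}
Together with $r_{s+1}=0$ and $K_0=0$, this says that
\begin{equation}\label{eq:r}
r_{j+1}=r_jK_{s-j}\qquad(0\leqslant j\leqslant s).
\end{equation}

Now $r_j(i)-r_{j+1}(i)$ is the probability that at time $T$ exactly $j$ customers
have left and $i$ are still to arrive, in which case $Z(T)=s-j-i$. By
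\eqref{eq:x} and \eqref{eq:r}, the resulting sum telescopes:
\[
\mu_{\ell n}(z)=\sum_{j=0}^s(r_j-r_{j+1})\,\zeta_{s-j}
=\sum_{j=0}^s\big(r_jx_{s-j}-r_{j+1}x_{s-j-1}\big)
=r_0x_s=(\Gamma x_s)(n).
\]
This justifies the following procedure, in which each pass costs $O(m^2)$.

\medskip
\begin{quotation}\footnotesize
\noindent{\tt INPUT:} $k$, $m$, $z$, $\gamma$, $\lambda_1,\ldots,\lambda_m$, $U$.

\smallskip
\noindent{\tt 01:} $x\leftarrow0$;

\noindent{\tt 02: FOR} $s=0$ {\tt TO} $k+m$ {\tt DO}

\noindent{\tt 03:}\qquad $x\leftarrow\zeta_s+K_s(x-\zeta_s)$;

\noindent{\tt 04:}\qquad $\mu_{s-n,n}(z)\leftarrow(\Gamma x)(n)$ {\tt for}
$n=0,\ldots,\min(s,m)$;

\noindent{\tt 05: END.}
\end{quotation}
\medskip

We have thus proved the following.

\begin{theorem}\label{thm:rec}
For all $\ell\geqslant0$, $0\leqslant n\leqslant m$ and $z\in(0,1]$,
\[
\mu_{\ell n}(z)=(\Gamma x_{\ell+n})(n),
\]
with $x_s$ given by \eqref{eq:x}. For $m\geqslant1$, the above procedure finds
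all these values with $\ell+n\leqslant k+m$ in $O((k+m)m^2)$ operations.
\end{theorem}

The recursions of \cite{BKM} are not needed below, but they can be read off from
Theorem~\ref{thm:rec}. They involve
$v_{ni}=\Prob(T\leqslant B,\ N(T)=n-i\mid N(0)=n)$, which is entry $(n,n-i)$ of
\[
\Gamma-\E\big[\e^{TQ}1_{\{T>B\}}\big]
=\Gamma-\E\big[\e^{-\gamma B}\e^{(T+B)Q}\big]=\Gamma(I-U).
\]
If $\ell\geqslant1$, then $n<s$, so $e_n^\top\Gamma K_s=e_n^\top\Gamma U$ by
triangularity. Multiplying \eqref{eq:x} by $e_n^\top\Gamma$ therefore gives
$\mu_{\ell n}(z)=e_n^\top U\Gamma x_{s-1}+e_n^\top\Gamma(I-U)\zeta_s$. For
$\ell=0$, apply \eqref{eq:Gamma} to $x=x_n$ and note that $x_n(n)=1$. In
coordinates these are \cite[Eqns.\ (13), (14)]{BKM}:

\begin{corollary}\label{cor:BKM}
We have $\mu_{00}(z)=1$ and
\begin{align}
\mu_{\ell n}(z)&=\sum_{i=0}^n\big(u_{ni}\,\mu_{\ell+i-1,n-i}(z)
  +v_{ni}\,z^{\ell+i}\big)
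  &&(\ell\geqslant1,\ 0\leqslant n\leqslant m),\label{eq:busy}\\
\mu_{0n}(z)&=\frac{\gamma+\lambda_n\,\mu_{1,n-1}(z)}{\gamma+\lambda_n}
  &&(1\leqslant n\leqslant m).\label{eq:idle}
\end{align}
\end{corollary}

\begin{remark}\label{rem:gap}
The algorithm in \cite{BKM} evaluates \eqref{eq:busy} and \eqref{eq:idle} for
$n=0,\ldots,m$ and, within each $n$, for $\ell=0,\ldots,k$; the case $n=0$ is
summed as a geometric series. This range is too small. For $k\geqslant1$ and
$m\geqslant3$, the expression for $\mu_{km}(z)$ contains $\mu_{k+1,m-2}(z)$ with
weight $u_{m2}>0$, and this value is never computed. The algorithm becomes
correct when $\ell$ runs up to $k+m-n$, since the sum of the two indices never
increases from the left-hand side to the right-hand side. It then evaluates
$\sum_{n=1}^m(k+m-n)(n+1)$ terms of \eqref{eq:busy}, which is of order
$(k+m)m^2$.\hfill$\Diamond$
\end{remark}

\begin{remark}
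The vectors $r_j$ do not depend on $z$. Hence, for $m\geqslant1$, one run of
\eqref{eq:r} from the state $(k,m)$ yields the whole distribution,
\[
\Prob_{k,m}(Z(T)=a)=\sum_{i+j=k+m-a}\big(r_j(i)-r_{j+1}(i)\big),
\qquad a=0,\ldots,k+m,
\]
in $O((k+m)m^2)$ operations altogether.\hfill$\Diamond$
\end{remark}

\section{Complexity}\label{sec:cost}

In this section $k,m\geqslant1$. We lower the cost to $O(km^2)$ by forming only
about $\sqrt m$ of the vectors $x_1,\ldots,x_m$ in full.

We use the following standard fact \cite[Sections 8.3 and 9.1]{GG}: two real
polynomials of degree at most $n$ can be multiplied, or divided with remainder,
in $O(n\log n\log\log n)$ operations. The weaker bound $O(n^{3/2})$ is all we
need. Put
\[
q_n(\alpha)=\prod_{i=0}^{n-1}\frac{\alpha+\lambda_i}{\lambda_{i+1}},\qquad
p_n(\alpha)=\prod_{i=n+1}^{m}\frac{\alpha+\lambda_i}{\lambda_i},\qquad
\chi(\alpha)=\prod_{i=0}^m(\alpha+\lambda_i).
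\]
Then $\chi(Q)=0$ by the Cayley--Hamilton theorem. The relations
$(Q+\lambda_nI)e_n=\lambda_{n+1}e_{n+1}$ for $n<m$ and
$e_n^\top(Q+\lambda_nI)=\lambda_ne_{n-1}^\top$ for $n>0$ give
\begin{equation}\label{eq:cyc}
e_n=q_n(Q)e_0,\qquad e_n^\top=e_m^\top p_n(Q).
\end{equation}
It follows that $U=b(Q)$ with $b=\sum_nU(n,0)\,q_n$. Indeed, the two matrices
agree on $e_0$ and commute with $Q$, so they agree on every $e_n$.

\begin{lemma}\label{lem:fast}
Given a vector $a$ and the coefficients of a polynomial $f$ of degree at most
$m$, one can compute $f(Q)a$ and $a^\top f(Q)$ in $O(m^{3/2})$ operations.
\end{lemma}

\begin{proof}
Let $\hat a=\sum_na(n)q_n$. By \eqref{eq:cyc}, the entries of $f(Q)a$ are the
coordinates of $f\hat a\bmod\chi$ in the basis $q_0,\ldots,q_m$. So it suffices
to convert between this basis and the monomial basis in $O(m^{3/2})$ operations.
This is done by the usual halving (cf.\ \cite{BS}). With $h=\lceil m/2\rceil$,
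write
\[
\hat a=\sum_{n<h}a(n)\,q_n+q_h\sum_{n\geqslant h}a(n)\,\frac{q_n}{q_h}.
\]
The two sums are the remainder and the quotient of $\hat a$ on division by $q_h$,
and each is an expansion of the same kind with half as many terms. The product
$q_h$ is itself found by halving, in $O(m^{3/2})$ operations. In either direction
the cost therefore satisfies $c(m)\leqslant2c(\lfloor m/2\rfloor)+O(m^{3/2})$,
whence $c(m)=O(m^{3/2})$. For $a^\top f(Q)$, use the basis $p_m,\ldots,p_0$
instead.
\end{proof}

With $g=(I-U)\zeta_0$, the recursion \eqref{eq:x} reads
\begin{equation}\label{eq:coord}
x_s(n)=(Ux_{s-1}+z^sg)(n)\quad(n<s),\qquad x_s(n)=z^{s-n}\quad(n\geqslant s).
\end{equation}
By Theorem~\ref{thm:rec}, the values we want are the $(\Gamma x_s)(n)$ with
$s-k\leqslant n\leqslant s$. Once $x_m$ is known, the steps $s=m+1,\ldots,m+k$
cost $O(km^2)$ in total. We start from $x_0=\zeta_0$, put
$d=\lceil\sqrt m\,\rceil$, and split the steps $1,\ldots,m$ into at most $d$
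blocks of length at most $d$.

In preparation, compute the coefficients of $\chi$, $b$ and all $p_n$. For
$j=1,\ldots,d$, compute also
\[
b^j\bmod\chi,\qquad e_m^\top U^j,\qquad g_j=Ug_{j-1}+z^jg\quad(g_0=0).
\]
By Lemma~\ref{lem:fast}, all this costs $O(m^2+dm^{3/2})=O(m^2)$.

Consider a block $s+1,\ldots,s+h$, with $x_s$ known. Define the corrections $w_j$
by
\begin{equation}\label{eq:split}
x_{s+j}=U^jx_s+z^sg_j+w_j\qquad(0\leqslant j\leqslant h).
\end{equation}
Then $w_0=0$, and for $j\geqslant1$ and $n<s+j$ we have $w_j(n)=(Uw_{j-1})(n)$ by
\eqref{eq:coord}. As $U$ is lower triangular, induction shows that $w_j(n)=0$ for
$n\leqslant s$. Using also $x_{s+j}(s+j)=1$, we obtain
\begin{equation}\label{eq:w}
w_j(n)=
\begin{cases}
\sum_{s<i\leqslant n}U(n,i)\,w_{j-1}(i),& n<s+j,\\[2pt]
1-(U^jx_s)(n)-z^sg_j(n),& n=s+j.
\end{cases}
\end{equation}
Single entries of $U^jx_s$ can be found without forming that vector. With
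$a_n=p_n(Q)x_s$, commutativity and \eqref{eq:cyc} give
\begin{equation}\label{eq:read}
(U^jx_s)(n)=(e_m^\top U^j)\,a_n,\qquad
(\Gamma U^jx_s)(n)=(e_m^\top U^j)\,\Gamma a_n,
\end{equation}
and each of these costs $O(m)$ once $a_n$ is known. The block is now processed in
four steps.
\begin{itemize}
\item[$\circ$] Compute $a_{s+h}$ by Lemma~\ref{lem:fast}, and then
$a_{n-1}=(I+Q/\lambda_n)a_n$ down to index $\max(s-k,0)$. As $Q$ is bidiagonal,
this costs $O(m^{3/2}+(k+d)m)$.
\item[$\circ$] For $j=1,\ldots,h$, compute the entries $n\leqslant s+j$ of $w_j$
from \eqref{eq:w} and \eqref{eq:read}. This costs $O(d^2+m)=O(m)$ for each $j$.
\item[$\circ$] Compute the at most $(k+1)d$ wanted values $(\Gamma x_{s+j})(n)$
from \eqref{eq:split} and \eqref{eq:read}, at $O(m)$ each. Only entries of $w_j$
up to index $n\leqslant s+j$ enter.
\item[$\circ$] Compute $U^hx_s$ by Lemma~\ref{lem:fast} with $f=b^h\bmod\chi$.
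Then \eqref{eq:split} gives the entries $n\leqslant s+h$ of $x_{s+h}$, and
\eqref{eq:coord} gives the others. This costs $O(m^{3/2})$.
\end{itemize}
Each of the at most $d$ blocks thus costs $O(km^{3/2})$, which proves the
following.

\begin{theorem}\label{thm:cost}
Let $k,m\geqslant1$ and $z\in(0,1]$. Given $\gamma>0$, arbitrary rates
$\lambda_1,\ldots,\lambda_m>0$ and the probabilities $u_{ni}$, all values
$\mu_{\ell n}(z)$ with $0\leqslant\ell\leqslant k$ and $0\leqslant n\leqslant m$
can be computed in $O(km^2)$ arithmetic operations.
\end{theorem}

The values for $k=0$ are among those for $k=1$, and so cost $O(m^2)$. For $m=0$,
the recursion \eqref{eq:x} is scalar and takes $O(k+1)$ operations.

\section{A special case}\label{sec:spec}

Suppose that $\lambda_1,\ldots,\lambda_m$ are distinct. This includes
$\lambda_n=n\lambda$, which corresponds to i.i.d.\ exponential arrival times.
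Neither blocks nor fast polynomial arithmetic are then required.

Let $\Phi$ be the lower triangular matrix with entries
\[
\Phi(n,j)=\prod_{i=j+1}^n\frac{\lambda_i}{\lambda_i-\lambda_j}
\qquad(j\leqslant n),
\]
so that $\Phi(n,n)=1$. Its $j$-th column is an eigenvector of $Q$ with eigenvalue
$-\lambda_j$. It is therefore an eigenvector of $U$ with eigenvalue
$u_{j0}=\E\,\e^{-(\gamma+\lambda_j)B}$, and of $\Gamma$ with eigenvalue
$\gamma/(\gamma+\lambda_j)$. Put $c_s=\Phi^{-1}x_s$ and $\eta=\Phi^{-1}\zeta_0$.
As $\Phi^{-1}$ is lower triangular, \eqref{eq:coord} and Theorem~\ref{thm:rec}
give
\begin{align}
c_s(j)&=u_{j0}\,c_{s-1}(j)+(1-u_{j0})\,z^s\eta(j)
  &&(j<s,\ j\leqslant m),\label{eq:c1}\\
c_s(s)&=1-\sum_{j<s}\Phi(s,j)\,c_s(j)
  &&(0\leqslant s\leqslant m),\label{eq:c2}\\
\mu_{\ell n}(z)&=\sum_{j=0}^n\frac{\gamma}{\gamma+\lambda_j}\,
  \Phi(n,j)\,c_{\ell+n}(j).\label{eq:c3}
\end{align}
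Computing $\Phi$, and $\eta$ by forward substitution, costs $O(m^2)$. After that,
each step $s$ and each value $\mu_{\ell n}(z)$ costs $O(m)$. We arrive at the
following result.

\begin{proposition}
Let $k,m\geqslant1$ and $z\in(0,1]$, and suppose that the rates
$\lambda_1,\ldots,\lambda_m>0$ are distinct. Given $\gamma$, these rates and
$u_{00},\ldots,u_{m0}$, formulas \eqref{eq:c1}--\eqref{eq:c3} yield
$\mu_{km}(z)$ in $O((k+m)m)$ operations. They yield all $\mu_{\ell n}(z)$ with
$\ell\leqslant k$ and $n\leqslant m$ in $O(km^2)$ operations.
\end{proposition}

\begin{thebibliography}{99}

\bibitem{BS} A. Bostan and \'E. Schost (2005). Polynomial evaluation and
interpolation on special sets of points. {\it Journal of Complexity} {\bf 21},
420--446.

\bibitem{BKM} O. Boxma, O. Kella and M. Mandjes (2025). Finite customer-pool
queues. {\it Operations Research Letters} {\bf 60}, 107267. Equation numbers and
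statements about the algorithm refer to arXiv:2410.06890.

\bibitem{BK} R.P. Brent and H.T. Kung (1978). Fast algorithms for manipulating
formal power series. {\it Journal of the ACM} {\bf 25}, 581--595.

\bibitem{GG} J. von zur Gathen and J. Gerhard (2013). {\it Modern Computer
Algebra}, 3rd ed. Cambridge University Press, Cambridge.

\bibitem{HIT} K. Hayashi, Y. Inoue and T. Takine (2024). Time-dependent queue
length distribution in queues fed by $K$ customers in a finite interval.
arXiv:2412.06452.

\bibitem{Joh} F. Johansson (2015). A fast algorithm for reversion of power
series. {\it Mathematics of Computation} {\bf 84}, 475--484.

\bibitem{Lin} D.V. Lindley (1952). The theory of queues with a single server.
{\it Proceedings of the Cambridge Philosophical Society} {\bf 48}, 277--289.

\bibitem{MR} M. Mandjes and D. Rutgers (2025). A queue with independent and
identically distributed arrivals. {\it Journal of Applied Probability} {\bf 62},
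319--346.

\bibitem{Mos} A. Moscovich (2020). Fast calculation of p-values for one-sided
Kolmogorov-Smirnov type statistics. arXiv:2009.04954.

\bibitem{PR} C.D. Pegden and M. Rosenshine (1982). Some new results for the
M/M/1 queue. {\it Management Science} {\bf 28}, 821--828.

\end{thebibliography}

\end{document}
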